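# Forecasting Dynamical Systems with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a vector field is learned to accuracy ε, Grönwall's inequality guarantees useful forecasts only up to a time of order log(1/ε). We ask whether side information can extend this horizon for typical initial conditions, and answer the question for every sign pattern that can be prescribed on the off-diagonal entries of the Jacobian. If the pattern has no negative feedback loop and no incoherent feedforward loop, the average trajectory error up to time T in dimension n is at most $C(1+T)^{4n+3}\varepsilon$. No stability or hyperbolicity is assumed. For every other pattern, a model error that is exponentially small in T can cause an average error of order one. For cooperative systems the best exponent grows linearly with n, while for uniformly irreducible cooperative systems it is exactly 3 in every dimension. Consequently, the sign pattern decides whether forecasting requires polynomially or exponentially many noisy samples of the vector field.

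## 1. Motivation and problem formulation

A model of an epidemic or a chemical network is usually fitted to measured velocities and then used to predict states at much later times. Ahmadi and El Khadir [1] showed how qualitative knowledge about the system, which they call *side information*, can be built into the fit. We study its effect on the prediction. Given the same error in the vector field, does side information let us see further ahead?

Let $\Omega\subset\mathbb R^n$ be a compact box with nonempty interior. We write $x_f(t,x)$ for the trajectory of $\dot x=f(x)$ that starts at $x$. The norm $\|\cdot\|$ is the maximum norm, and $\|f\|_\Omega=\max_{x\in\Omega}\|f(x)\|$.

In [1, Section 5], two vector fields are compared through $d_{\Omega,T}(f,g)$, the largest discrepancy in position or velocity over all initial conditions and all times up to $T$. Grönwall's inequality bounds this quantity by $\|f-g\|_\Omega$ times a factor of order $Te^{LT}$, where $L$ is a Lipschitz constant. For the worst initial condition, exponential growth already occurs on the line.

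**Example 1.** On $[-1,1]$, let $f(x)=x(1-x^2)$ and $g(x)=(x+\varepsilon)(1-x^2)$. The trajectory of $f$ from the origin stays there, while that of $g$ reaches $1/2$ in time $O(\log(1/\varepsilon))$. However, the two systems have different limits only for initial conditions in $[-\varepsilon,0]$.

This suggests averaging over initial conditions, as the trajectory test error in the experiments of [1] does. For vector fields that leave $\Omega$ invariant, we define the *forecast error*

$$
e_T(f,g):=\max_{0\le t\le T}\ \frac1{\operatorname{vol}\Omega}\int_\Omega\|x_f(t,x)-x_g(t,x)\|\,dx .
$$

Our question is the following: *which side information makes $e_T(f,g)/\|f-g\|_\Omega$ grow only polynomially in $T$?* The bound should depend only on the side information and on bounds for the derivatives of $f$, since a learner has no further knowledge of the phase portrait.

### 1.1. Outline and contributions of the paper

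Section 2 states the main theorem, which classifies all off-diagonal sign patterns. Section 3 proves a stronger statement for cooperative systems: an error in the vector field is dominated by a polynomially larger shift of the initial condition. Section 4 completes the classification and derives its consequence for sample complexity. Section 5 gives lower bounds on the exponents. It also shows that gradient structure gives no polynomial bound, and neither does cooperativity imposed on $\Omega$ alone. Section 6 lists open questions.

### 1.2. Related work

The works [1, 2] impose side information on polynomial models by semidefinite programming and prove approximation results for these models. Error bounds that are uniform in time are classical for contracting systems [3], but contraction excludes even the bistability of Example 1.

For the comparison principle of Müller and Kamke and the theory of cooperative systems, we refer to [4]. Hirsch [5] proved that almost every bounded trajectory of an irreducible cooperative system approaches the set of equilibria. By a construction of Smale [6], such systems can nevertheless contain arbitrary dynamics of one dimension less.

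The closest perturbation results that we know concern asymptotic behavior. They treat monotone maps under randomly centered roundoff [7] and zero-noise limits of irreducible cooperative systems [8]. To our knowledge, no earlier bound is polynomial in $T$ and uniform over all cooperative fields with bounded derivatives, even in the irreducible case. Polynomial estimates for the separation of trajectories are known in the different setting of planar Hamiltonian flows [9].

We borrow several ideas. The alignment of positive tangent vectors in irreducible systems is classical; see [10] for a recent account. So is the method of freezing the coefficients of a slowly varying linear system [11]. Our counterexamples use the delayed loss of stability familiar from canards [12]. The two graph motifs in our classification, and the changes of sign that reduce the remaining patterns to cooperative ones, are standard in systems biology [13].

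## 2. Side information

Fix $r,K>0$ and let $\Omega_r=\Omega+[-r,r]^n$. Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the vector of ones. We use two of the types of side information from [1].

- **Invariance.** **Inv** is the set of vector fields that are continuously differentiable near $\Omega$ and leave $\Omega$ forward invariant.

- **Coordinate directional monotonicity.** A *sign pattern* $\Sigma$ is a directed graph on $\{1,\dots,n\}$ in which each ordered pair of distinct vertices carries a positive edge, a negative edge, both, or neither. We write $f\in\mathbf{Mon}(\Sigma)$ if, for all $i\ne j$, we have $\partial f_i/\partial x_j\ge0$ on $\Omega_r$ unless there is a negative edge $j\to i$, and $\partial f_i/\partial x_j\le0$ on $\Omega_r$ unless there is a positive edge $j\to i$. Diagonal entries are unconstrained.

Let $\mathcal F(\Sigma)$ be the set of $C^3$ vector fields in $\mathbf{Inv}\cap\mathbf{Mon}(\Sigma)$ whose partial derivatives of orders $0$ to $3$ are bounded by $K$ on $\Omega_r$.

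A vector field is *cooperative* on a set if its off-diagonal Jacobian entries are nonnegative there. For $\kappa>0$, it is *$\kappa$-irreducible* on the set if in addition $\partial f_i/\partial x_j\ge\kappa$ for all edges $j\to i$ of a fixed strongly connected graph. For instance, the contagion model of [1] leaves $\Omega=[0,0.9]^2$ invariant and is $0.005$-irreducible on $\Omega_{0.05}$.

**Definition 1.** The sign of a directed walk is the product of the signs of its edges, and a walk of length zero is positive. The pattern $\Sigma$ is *unambiguous* if any two walks with the same start and the same end have the same sign.

Equivalently, $\Sigma$ has no negative directed cycle (negative feedback loop) and no two paths of opposite signs with the same endpoints (incoherent feedforward loop). An entry of unknown sign counts as a loop of the second kind.

**Theorem 2.1.** *There are constants $C,c>0$, depending only on $\Omega,r,K$ (and on $\kappa$ in part (ii)), for which the following hold.*

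*(i) If $\Sigma$ is unambiguous, then for all $f\in\mathcal F(\Sigma)$, $g\in\mathbf{Inv}$ and $T>0$,*
$$e_T(f,g)\le C(1+T)^{4n+3}\|f-g\|_\Omega .$$

*(ii) If moreover $f$ is $\kappa$-irreducible on $\Omega_r$, then*
$$e_T(f,g)\le C(1+T)^{3}\|f-g\|_\Omega .$$

*(iii) If $\Sigma$ is ambiguous, then for every sufficiently large $T$ there are $f,g\in\mathcal F(\Sigma)$ with*
$$\|f-g\|_\Omega\le e^{-cT}\quad\text{and}\quad e_T(f,g)\ge c .$$

In (i) and (ii), only one of the two vector fields needs the monotonicity and the derivative bounds. It may be the learned polynomial model, on which these constraints can be imposed as in [1].

From now on, $C$ denotes a constant that may change from line to line and depends only on the fixed parameters of the statement at hand.

## 3. Forecasting cooperative systems

The main result of this section encloses every approximate trajectory between two exact ones.

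**Theorem 3.1.** *Let $f\in\mathbf{Inv}$ be $C^3$ and cooperative on $\Omega_r$, with partial derivatives of orders $0$ to $3$ bounded by $K$ there. Let $\gamma=4n+3$, or $\gamma=3$ if $f$ is $\kappa$-irreducible on $\Omega_r$. There is a constant $C\ge1$, depending only on $\Omega,r,K$ (and $\kappa$), with the following property. Let $\xi:[0,T]\to\Omega$ be a $C^1$ curve with $\|\dot\xi-f(\xi)\|\le\varepsilon$, and put $h=C(1+T)^\gamma\varepsilon$. If $\xi(0)\pm h\mathbf 1\in\Omega$, then for all $t\in[0,T]$,*

$$
x_f(t,\xi(0)-h\mathbf 1)-h\mathbf 1\ \le\ \xi(t)\ \le\ x_f(t,\xi(0)+h\mathbf 1)+h\mathbf 1. \tag{1}
$$

We first recall two classical facts.

- **Comparison principle** [4]. Let $F$ be $C^1$, Lipschitz and cooperative on $\mathbb R^n$. If $\dot y\le F(y)$, $\dot z\ge F(z)$ and $y(0)\le z(0)$, then $y(t)\le z(t)$ for $t\ge0$. Likewise, the transition matrices of a time-varying linear system with nonnegative off-diagonal coefficients are nonnegative, and they increase with the coefficients.

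- **Glaeser's inequality** [14]. If $q:\mathbb R^n\to[0,\infty)$ is $C^2$ and its Hessian has operator norm at most $M$, then $\|\nabla q\|_2^2\le2Mq$.

Theorem 3.1 rests on a comparison of two sensitivities. Let $x(t)$ be a trajectory of a vector field $F$, and let $\Phi(t,s)$ be the transition matrix of $\dot z=DF(x(t))z$. Define

$$
v(t)=\Phi(t,0)\mathbf 1,\qquad w(t)=\int_0^t\Phi(t,s)\mathbf 1\,ds .
$$

These are the derivatives of $x(t)$ when the initial condition, respectively the vector field, is shifted in the direction $\mathbf 1$.

**Proposition 3.2.** *Let $F$ be cooperative on $\mathbb R^n$. The inequality*
$$w(t)\le C(1+T)^\gamma\,(\mathbf 1+v(t)),\qquad 0\le t\le T,$$
*holds in each of the following cases.*

*(a) $\gamma=4n+3$, and $F$ is $C^3$ with partial derivatives of orders $0$ to $3$ bounded by $K$.*

*(b) $\gamma=3$, and $F$ is $C^2$ and $\kappa$-irreducible on $\mathbb R^n$, with $\|F(x(0))\|\le K$ and partial derivatives of orders $1$ and $2$ bounded by $K$.*

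The danger is a long period of contraction, which erases the initial condition, followed by a long period of expansion, which amplifies the model error. We exclude this by showing that when $v_i$ is very small, the $i$th row of the linearized dynamics almost stops changing. The consequences are a matter of linear algebra, which we treat first. For a row vector $y$, write $|y|=\sum_j|y_j|$.

### 3.1. Products of nonnegative matrices

**Lemma 3.3.** *Let $B$ be an $n\times n$ matrix with entries in $[0,K]$ and spectral radius $\rho(B)$, and let $N\ge1$.*

*(a) If $\rho(B)\le1+1/N$, then $B^l\le CN^{n-1}\sum_{q=0}^{n-1}B^q$ for $0\le l\le N$.*

*(b) If $B\ge I/K$, then $B^q\le CB^n$ for $0\le q\le2n$.*

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $B$. Newton interpolation and the Cayley–Hamilton theorem give
$$B^l=\sum_{j=0}^{n-1}h_{l-j}(\lambda_1,\dots,\lambda_{j+1})\prod_{i=1}^{j}(B-\lambda_iI).$$
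Here $h_k$ is the sum of all monomials of degree $k$, and $h_k=0$ for $k<0$. In case (a), the $j$th coefficient has modulus at most $\binom lj(1+1/N)^N\le eN^{n-1}$. Expanding the products and taking absolute values proves (a).

For (b), Cayley–Hamilton gives $B^q\le C\sum_{j<n}B^j$, and $B\ge I/K$ gives $B^j\le K^{n-j}B^n$. ∎

**Lemma 3.4.** *Let $K\ge1$, and let $P_1,\dots,P_N$ be $n\times n$ matrices with entries in $[0,K]$ and $P_m\ge I/K$. Define*
$$v^0=\mathbf 1,\quad v^m=P_mv^{m-1},\qquad w^0=0,\quad w^m=P_mw^{m-1}+\mathbf 1 .$$
*Suppose that for all $i,j$ and $2\le m\le N$,*
$$|(P_m-P_{m-1})_{ij}|\le K\sqrt{v_i^m}. \tag{2}$$
*Then $w^m\le CN^n\mathbf 1+CN^{4n+3}v^m$ for $0\le m\le N$.*

*Proof.* We use two thresholds,
$$\eta=c_1N^{-2n-2},\qquad \eta_0=c_2N^{-3n-2}.$$
The small constants $c_1\le(2nK)^{-2n}$ and $c_2$ are fixed in Step 3. Until then, no constant $C$ depends on them.

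**Step 1: Coordinates where $v$ is small cannot support growth.** We claim that for $m\ge1$, the principal submatrix of $P_m$ indexed by $S=\{i:v_i^m\le\eta\}$ has spectral radius at most $1+1/N$.

Suppose not. Let $\ell\ge0$ be a left Perron vector of this submatrix, extended by zeros and scaled to have largest entry $1$. Put $Q=2nKN$. At most $n-1$ entries of $\ell$ are less than $1$, so one of the $n$ intervals $[Q^{-j-1},Q^{-j})$, $0\le j<n$, contains no entry. Call it $[\theta/Q,\theta)$, so that $\theta\ge Q^{1-n}$.

Obtain $y$ from $\ell$ by setting the entries below $\theta$ to zero. For $j$ in the support of $y$,
$$(yP_m)_j\ge(1+1/N)y_j-nK\theta/Q\ge y_j+\frac{\theta}{2N}. \tag{3}$$

We show by downward induction that $yv^k\le n\eta$ for $0\le k\le m$. This holds for $k=m$. Suppose it holds for the indices $k,\dots,m$, where $k\ge1$. By (2) and Cauchy–Schwarz,
$$|(y(P_m-P_k))_j|\le K\sum_{l=k+1}^m\sum_iy_i\sqrt{v_i^l}\le KNn\sqrt\eta\le\frac\theta{2N},$$
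where the last inequality uses $\sqrt\eta\le Q^{-n}/N$. Together with (3), this gives $yP_k\ge y$. Hence $yv^{k-1}\le yP_kv^{k-1}=yv^k\le n\eta$.

At $k=0$ we obtain $1\le y\mathbf 1\le n\eta<1$, a contradiction.

**Step 2: After $n$ steps, further steps reach almost nothing new.** Let $1\le\sigma\le N-n$, let $y\ge0$ be a row vector, and put $\tilde y=yP_{\sigma+n}\cdots P_{\sigma+1}$. We claim that for $0\le q\le n$,
$$\tilde yP_\sigma^q\le C\tilde y+C\Delta\mathbf 1^{\mathsf T},\qquad\text{where }\Delta=\sqrt{|y|\;yv^{\sigma+n}}. \tag{4}$$

Define row vectors $y^{(n)}=y$ and $y^{(p-1)}=y^{(p)}P_{\sigma+p}$. Then $|y^{(p)}|\le C|y|$ and $y^{(p)}v^{\sigma+p}=yv^{\sigma+n}$. Since $v^{l-1}\le Kv^l$, condition (2) gives
$$|(P_{\sigma+p}-P_\sigma)_{ij}|\le C\sqrt{v_i^{\sigma+p}},\qquad 1\le p\le n.$$
By Cauchy–Schwarz, $|y^{(p)}(P_{\sigma+p}-P_\sigma)|\le C\Delta$. Therefore
$$|\tilde y-yP_\sigma^n|=\Big|\sum_{p=1}^ny^{(p)}(P_{\sigma+p}-P_\sigma)P_\sigma^{p-1}\Big|\le C\Delta .$$
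Lemma 3.3(b) gives $yP_\sigma^{n+q}\le CyP_\sigma^n$, and (4) follows.

**Step 3: A bounded approximate solution of the adjoint recursion.** We claim that there is a number $\Gamma=CN^{n-1}$ with the following property. Whenever $v_i^m\le\eta_0$, there are nonnegative row vectors $y^m,\dots,y^0$, with $y^m$ the $i$th unit vector, such that for $1\le l\le m$,
$$y^{l-1}\le y^lP_l,\qquad |y^l|\le\Gamma,\qquad |y^lP_l-y^{l-1}|\le\frac1{2N}. \tag{5}$$

If $m\le n$, take $y^{l-1}=y^lP_l$. Otherwise put $m'=m-n$. For $0\le l\le m'$, let
$$S_l=\{j:\ v_j^k\le\eta\ \text{ for all } l\le k\le m'\},$$
and let $E_l$ be the coordinate projection onto $S_l$. These sets increase with $l$. Put $\delta=KN\sqrt\eta$ and $B_{jk}=\max\{(P_{m'})_{jk}-\delta,0\}$. By (2),
$$0\le(P_l-B)_{jk}\le2\delta\qquad\text{for } j\in S_l,\ 1\le l\le m'. \tag{6}$$
Define
$$
y^{l-1}=\begin{cases}y^lP_l,& l>m'+1,\\ y^lP_lE_{m'},& l=m'+1,\\ y^lBE_{l-1},& l\le m'.\end{cases}
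$$

For $l\le m'$, the vector $y^l$ is supported on $S_l$. Thus (6) gives the first inequality in (5). In particular, $y^lv^l\le v_i^m\le\eta_0$ for all $l$.

For $l\le\sigma\le m'$, we have $y^l\le y^\sigma B_\sigma^{\sigma-l}$, where $B_\sigma=E_\sigma BE_\sigma\le E_{m'}P_{m'}E_{m'}$. Step 1 and Lemma 3.3(a) yield
$$y^l\le CN^{n-1}\sum_{q=0}^{n-1}y^\sigma B_\sigma^q. \tag{7}$$
Since $|y^l|\le C$ for $l\ge m'$, taking $\sigma=m'$ proves the second inequality in (5) and determines $\Gamma$.

It remains to prove the third. We will use that
$$(y^lP_l)_j\le\eta_0/\eta\quad\text{whenever } v_j^{l-1}>\eta, \tag{8}$$
which follows from $y^lP_lv^{l-1}\le\eta_0$. For $l=m'+1$, this bounds the defect by $n\eta_0/\eta\le nc_2/(c_1N)$. For $l\le m'$, the defect is
$$y^l(P_l-B)+y^lB(I-E_{l-1}).$$
By (6), the first term has norm at most $2n\delta\Gamma\le C\sqrt{c_1}/N$.

For the second term, let $j\notin S_{l-1}$, and choose $\sigma\in[l-1,m']$ with $v_j^\sigma>\eta$. If $\sigma=l-1$, then $(y^lB)_j\le\eta_0/\eta$ by (6) and (8).

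If $\sigma\ge l$, put $\tilde y=y^{\sigma+n}P_{\sigma+n}\cdots P_{\sigma+1}$. Then $y^\sigma\le\tilde y$. Also $\tilde yv^\sigma\le\eta_0$, so $\tilde y_j\le\eta_0/\eta$. By (6), $E_\sigma B\le P_\sigma$. Hence (7) and (4) give
$$
(y^lB)_j\le CN^{n-1}\sum_{q=1}^n(\tilde yP_\sigma^q)_j\le CN^{n-1}\Big(\frac{\eta_0}\eta+\sqrt{\Gamma\eta_0}\Big)\le\frac CN\Big(\frac{c_2}{c_1}+\sqrt{c_2}\Big).
$$
Choosing first $c_1$ and then $c_2$ small enough proves (5).

**Step 4: Conclusion.** Put $U=2N\Gamma$ and $R=(nKU+1)/\eta_0$. Define $u^0=0$ and
$$u^m=\max\{P_mu^{m-1}+\mathbf 1-Rv^m,\ 0\},$$
with the maximum taken entrywise. By induction, $w^m\le u^m+mRv^m$. Since $U\le CN^n$ and $NR\le CN^{4n+3}$, it suffices to show that $u^m\le U\mathbf 1$.

Assume this for all smaller indices, and suppose that $u_i^m>0$. Then $Rv_i^m<nKU+1$, so $v_i^m<\eta_0$ and Step 3 applies. From $u^l\le P_lu^{l-1}+\mathbf 1$ and (5),
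$$y^lu^l\le y^{l-1}u^{l-1}+\frac U{2N}+\Gamma .$$
Summing over $l=1,\dots,m$ gives $u_i^m\le U/2+N\Gamma=U$. ∎

### 3.2. From matrices to trajectories

*Proof of Proposition 3.2.* The velocity solves the variational equation, so $\dot x(t)=\Phi(t,0)\dot x(0)$. Since $\Phi\ge0$,
$$|\dot x_k(t)|\le Kv_k(t)\qquad\text{for all }k. \tag{9}$$

**• Case (a).** Let $\varphi$ be the time-one map of $F$. Its partial derivatives of orders $1$ to $3$ are bounded by $C$, and $\partial_k\varphi_i\ge0$ on $\mathbb R^n$ for all $i,k$. Glaeser's inequality gives
$$|\partial_j\partial_k\varphi_i|\le C\sqrt{\partial_k\varphi_i}.$$
By (9) and the bound on $F$, we also have $|\dot x_k|\le K\min\{1,v_k\}\le K\sqrt{v_k}$.

For $t\ge1$, put $P(t)=\Phi(t,t-1)=D\varphi(x(t-1))$, so that $v(t)=P(t)v(t-1)$. Then
$$
|\dot P_{ij}(t)|=\Big|\sum_k\partial_j\partial_k\varphi_i(x(t-1))\,\dot x_k(t-1)\Big|\le C\sum_k\sqrt{P_{ik}(t)v_k(t-1)}\le C\sqrt{v_i(t)} .
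$$
Since $DF\ge-KI$, we have $P(t)\ge e^{-K}I$, and $v(t)\le e^Kv(m)$ for $t\in[m-1,m]$. After enlarging $K$, the matrices $P_m=P(m)$ therefore satisfy the hypotheses of Lemma 3.4 with $N=\lceil T\rceil$ and $v^m=v(m)$.

For $t\in[m,m+1]$, we have $w(t)\le\Phi(t,m)w(m)+C\mathbf 1$. Hence $w(m)\le Cw^m$ by induction. The lemma now gives $w(t)\le CN^n\mathbf 1+CN^{4n+3}v(t)$.

**• Case (b).** Let $A_{ij}=1$ if $j\to i$ is an edge of the strongly connected graph, and $A_{ij}=0$ otherwise. For $t\ge1$, the matrix $\Phi(t,t-1)$ has bounded entries and dominates the strictly positive matrix $e^{\kappa A-KI}$. For $t\le1$, we have $e^{-K}\le v_i(t)\le e^{nK}$. Thus $\max_iv_i(t)\le C\min_iv_i(t)$ for all $t$.

Fix $s\in[0,T]$. Let $\ell\ge0$ be a left Perron vector of $DF(x(s))$, with eigenvalue $\alpha$ and $\ell\mathbf 1=1$. The function $V(t)=\ell v(t)$ is comparable to every entry of $v(t)$, and
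$$\dot V=\alpha V+\ell\,[DF(x(t))-DF(x(s))]\,v .$$
By (9), there is a constant $C_1\ge1$ such that
$$\Big|\frac{\dot V(t)}{V(t)}-\alpha\Big|\le C\|x(t)-x(s)\|\le C_1\Big|\int_s^tV\Big| . \tag{10}$$

Suppose that $V(s)\le1/(4C_1(1+T)^2)$. On any subinterval of $[0,T]$ that contains $s$ and on which $V\le2V(s)$, the right side of (10) is at most $1/(2(1+T))$.

If $\alpha\ge0$, then $V\le e^{1/2}V(s)<2V(s)$ on the part of such an interval before $s$. By continuity the interval extends back to $0$, which contradicts $V(0)=1$. Hence $\alpha<0$, and the same argument forward in time gives $V\le2V(s)$ on $[s,T]$.

Finally, for $s\le t\le T$,
$$\Phi(t,s)\mathbf 1\le C\,\Phi(t,s)v(s)/V(s)=C\,v(t)/V(s).$$
The right side is at most $C\mathbf 1$ if $V(s)$ is below the threshold above, and at most $C(1+T)^2v(t)$ otherwise. Integrating over $s$ completes the proof. ∎

*Proof of Theorem 3.1.* We first extend $f$. For each $j$, choose a smooth map $\chi_j$ from $\mathbb R$ into the $j$th side of $\Omega_r$. We take it to be the identity on the $j$th side of $\Omega$, with $\chi_j'$ compactly supported and $0\le\chi_j'\le1$. Write $\chi(x)=(\chi_j(x_j))_j$, and set
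$$F=f\circ\chi\quad\text{in general},\qquad F(x)=f(\chi(x))+\kappa A(x-\chi(x))\quad\text{in the irreducible case}.$$
Then $F=f$ on $\Omega$, and $F$ is cooperative, respectively $\kappa$-irreducible, on $\mathbb R^n$.

Let $\varphi^\mu_t$ be the flow of $F+\mu\mathbf 1$. Proposition 3.2 provides $R=C(1+T)^\gamma\ge1$ such that $w-Rv\le R\mathbf 1$ on $[0,T]$, for all $|\mu|\le\operatorname{diam}\Omega$ and all trajectories starting in $\Omega$. Put $h=R\varepsilon$. The hypothesis $\xi(0)\pm h\mathbf 1\in\Omega$ implies $\varepsilon\le\operatorname{diam}\Omega$.

For $0\le\mu\le\varepsilon$, consider
$$X(\mu)=\varphi_t^\mu\big(\xi(0)+R(\varepsilon-\mu)\mathbf 1\big).$$
Its derivative is $w-Rv\le R\mathbf 1$. By the comparison principle,
$$\xi(t)\le X(\varepsilon)\le X(0)+h\mathbf 1=x_f(t,\xi(0)+h\mathbf 1)+h\mathbf 1 .$$
The lower bound follows in the same way from $\varphi_t^\mu(\xi(0)-R(\varepsilon+\mu)\mathbf 1)$, $-\varepsilon\le\mu\le0$. ∎

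## 4. Classification of sign patterns

From here on, $\beta:\mathbb R\to[0,1]$ is a fixed smooth function that equals $1$ on $[-0.95,0.95]$ and vanishes at $\pm1$.

### 4.1. Proof of Theorem 2.1

**• Cases (i) and (ii).** Suppose first that $f$ is cooperative. Let $\varepsilon=\|f-g\|_\Omega$, let $h$ be as in Theorem 3.1, and put $\Omega^h=\{x:x\pm h\mathbf 1\in\Omega\}$. Then $\operatorname{vol}(\Omega\setminus\Omega^h)\le Ch$.

For $x\in\Omega^h$, both $x_f(\cdot,x)$ and $x_g(\cdot,x)$ satisfy (1). Their $i$th coordinates therefore differ by at most
$$x_{f,i}(t,x+h\mathbf 1)-x_{f,i}(t,x-h\mathbf 1)+2h .$$
Integrate over $\Omega^h$. The first two terms become integrals of the same bounded function $x_{f,i}(t,\cdot)$ over two subsets of $\Omega$, each of which omits volume at most $Ch$. Their difference is at most $Ch$. The set $\Omega\setminus\Omega^h$ also contributes at most $Ch$, so $e_T(f,g)\le Ch$. This proves (ii) and the cooperative case of (i).

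Now let $\Sigma$ be any unambiguous pattern, and fix a coordinate $i$. Let $J$ be the set of vertices that have a walk to $i$. The components $f_j$ with $j\in J$ depend only on the variables in $J$, so they form a subsystem that leaves the projection of $\Omega$ invariant.

Let $\sigma_j$ be the common sign of the walks from $j$ to $i$. Every edge $k\to j$ within $J$ has sign $\sigma_k\sigma_j$, so the subsystem is cooperative in the variables $\sigma_jx_j$. The projection of any trajectory of $g$ solves this subsystem up to an error $\varepsilon$. The argument above thus bounds the average error in coordinate $i$. Summing over $i$ proves (i).

**• Case (iii).** By rescaling the coordinates, we may take $\Omega=[-1,1]^n$. By rescaling time, it suffices to construct vector fields whose derivative bounds are independent of $T$.

There are two walks of opposite signs with the same endpoints. Say they start at vertex $1$. Let $D$ be the set of vertices reachable from $1$, and choose a directed spanning tree of $D$ rooted at $1$. Let $\pi(i)$ be the parent of $i$, with $\pi(i)=i$ if $i=1$ or $i\notin D$.

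Reflect those coordinates whose tree path from the root is negative. All tree edges become positive, and the two walks still have opposite signs. Hence there is a negative edge $j\to k$ with $j,k\in D$.

Choose smooth functions $b_1,b_2:\mathbb R\to[0,1]$ such that

- $b_1=1$ on $(-\infty,-0.1]$ and $b_1=0$ on $[-0.05,\infty)$;
- $b_2=1$ on $[0.01,0.5]$ and $b_2=0$ outside $(0,0.6)$.

For small $a>0$, consider the system
$$
\dot x_i=a\beta(x_i)+b_1(x_i)(x_{\pi(i)}-x_i)+\delta_{ik}\,b_2(x_k)(x_k-x_j+\mu),
$$
where $\delta_{ik}$ is the Kronecker symbol. Let $f$ correspond to $\mu=0$ and $g$ to $\mu=\varepsilon:=e^{-0.1/a}$. Both obey $\Sigma$, leave $\Omega$ invariant, and have derivative bounds independent of $a$. Put $T=1.1/a$, and take any initial condition in $[-0.9,-0.89]^n$.

*The tree first synchronizes the coordinates in $D$.* Let $s(t)=x_1(0)+at$, and $z_i=x_i-s$ for $i\in D$. Let $t_0$ be the time at which $s=-0.02$. Until $t_0$ we have $\dot z_i=b_1(x_i)(z_{\pi(i)}-z_i)$, so $\max|z_i|$ is nonincreasing and at most $0.01$.

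While $s\le-0.11$, which lasts at least $0.78/a$, all these coefficients $b_1(x_i)$ equal $1$. As $z_1=0$, induction along the tree gives $|z_i|\le(1+t)^ne^{-t}$ during this period. Hence $|z_i(t_0)|\le e^{-0.7/a}$ for small $a$.

*The negative edge then amplifies the model error.* On $[t_0,T]$, which has length at most $0.23/a$, the coordinates in $D$ stay in $[-0.05,0.83]$. Indeed, their velocity is $a$ at $-0.05$ and at most $a$ above $0.6$. So $\zeta=x_k-x_j+\mu$ satisfies
$$\dot\zeta=b_2(x_k)\zeta,\qquad \dot x_j=a,\qquad \dot x_k=a+b_2(x_k)\zeta .$$

For $f$, we get $|\zeta(T)|\le2e^{-0.47/a}$, and hence $x_k(T)\le0.22$.

For $g$, we have $\zeta\ge\varepsilon/2$ and $\dot x_k\ge a$. Thus $x_k\ge0.01$ during the last $0.18/a$ units of time. If $x_k(T)\le0.5$, then $b_2(x_k)=1$ throughout that period and $\zeta(T)\ge\frac12e^{0.08/a}$. This is impossible for small $a$, so $x_k(T)>0.5$.

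Therefore $e_T(f,g)\ge\frac14\,200^{-n}$, while $\|f-g\|_\Omega\le e^{-T/11}$. ∎

**Remark 1.** Grönwall's inequality on intervals of length one bounds the position and velocity errors at time $t$ by $C$ times the sum of $\|f-g\|_\Omega$ and the position error at time $\lfloor t\rfloor$. Summing over integer times shows that (i) and (ii) hold, with one more power of $1+T$, for $d_{\Omega,T}$ with its supremum over initial conditions replaced by an average.

**Remark 2.** Approximate cooperativity, in the sense of the $\delta$-satisfiability of [1], is enough. Let $\Omega$ be a cube. Suppose that $p\in\mathbf{Inv}$ obeys the derivative bounds and has off-diagonal Jacobian entries at least $-\delta$ on $\Omega_r$, where $\delta\le1$. The field with components $p_i+\delta\sum_j(x_j-x_i)$ is cooperative and belongs to **Inv**. Comparing it with $p$ and with any $g\in\mathbf{Inv}$ gives
$$e_T(p,g)\le C(1+T)^{4n+3}(\|p-g\|_\Omega+\delta).$$

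### 4.2. The number of samples needed for forecasting

Ahmadi and El Khadir ask how much data a given piece of side information saves [1, Section 6]. Theorem 2.1 gives an answer when the data are noisy evaluations of the vector field.

A learner chooses $M$ points of $\Omega$, possibly adaptively. At each it observes the value of an unknown $f\in\mathcal F(\Sigma)$ plus an independent standard Gaussian vector. For every such $f$, it must output $g\in\mathbf{Inv}$ with $e_T(f,g)\le\alpha$ with probability at least $3/4$.

**Corollary 4.1.** *Fix $\Omega,r,K$. If $\Sigma$ is unambiguous, a number of samples polynomial in $T$ and $1/\alpha$ suffices. If $\Sigma$ is ambiguous, $\alpha<c/2$ and $T$ is large, then at least $e^{2cT}/n$ samples are necessary.*

*Proof.* For the first claim, let $\varepsilon$ be a small constant multiple of $\alpha(1+T)^{-4n-3}$. Take a grid of mesh $\varepsilon$, and average $O(\varepsilon^{-2}\log(2/\varepsilon))$ observations at each of its $O(\varepsilon^{-n})$ points. With probability at least $3/4$, all averages are within $\varepsilon$ of the true values. Output any $g\in\mathcal F(\Sigma)$ that is within $\varepsilon$ of the averages. Then $\|f-g\|_\Omega\le C\varepsilon$, and Theorem 2.1(i) applies.

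For the second claim, note that $e_T$ satisfies the triangle inequality. A successful learner therefore distinguishes the two fields of Theorem 2.1(iii), with both error probabilities at most $1/4$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of the data is at least $1/2$. Each observation contributes at most $ne^{-2cT}/2$ to it. ∎

## 5. Illustrative examples

In each example, $a>0$ is a small parameter, both vector fields belong to **Inv**, and their derivative bounds are independent of $a$.

### 5.1. The exponent 3 is optimal

Let $\Omega=[-1,1]^n$ and $r=1$, and let $\bar x$ be the mean of the coordinates. Take
$$f_i(x)=\beta(x_i)(\bar x^2+a^2)+5(\bar x-x_i),$$
and obtain $g$ by replacing $a^2$ with $a^2+a^3$. Both fields are $(1/n)$-irreducible on $\Omega_1$.

Start in $[-\frac12,-\frac14]^n$. As long as $|\bar x|\le0.6$, we have $|x_i-\bar x|\le\frac14$ and $\beta(x_i)=1$. The mean then solves $\dot{\bar x}=\bar x^2+a^2$ under $f$, so
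$$\bar x(t)=-a\cot\big(at+\arctan(a\sigma)\big),\qquad \sigma=1/|\bar x(0)|\in[2,4].$$
The same formula holds for $g$ with $a\sqrt{1+a}$ in place of $a$. At time $T=\pi/a-8$, the two means converge as $a\to0$, uniformly in $\sigma$, to
$$\frac1{8-\sigma}\qquad\text{and}\qquad\frac1{8-\pi/2-\sigma}.$$
Both limits are below $0.6$, and they differ by at least $\pi/72$. So $e_T(f,g)$ is bounded away from zero while $\|f-g\|_\Omega=O(T^{-3})$. The exponent in Theorem 2.1(ii) cannot be lowered in any dimension.

### 5.2. Without irreducibility, the exponent is at least n

On $[-1,1]^n$, consider the chain
$$\dot x_1=-ax_1+\mu,\qquad \dot x_{i+1}=(1-x_{i+1}^2)^2x_i-ax_{i+1},$$
which is cooperative on $\mathbb R^n$. Let $\mu=0$ for $f$ and $\mu=\varepsilon:=a^n/4$ for $g$. By induction on $i$,
$$|x_i(t)|\le(1+t)^{i-1}e^{-at}+\mu a^{-i}.$$
Put $\tau=(2n/a)\log(1/a)$. For $t\ge\tau$, the first term tends to zero uniformly as $a\to0$. At these times the trajectories of $f$ are $o(1)$. Those of $g$ satisfy $|x_i|\le\frac12$, so that $(1-x_i^2)^2\ge\frac12$.

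Under $g$, we claim that $x_i(t)\ge\varepsilon(4a)^{-i}$ for $t\ge i\tau$. For $i=1$, this follows from $x_1\ge\varepsilon/a-2a^{2n}$. If it holds for $i$, then for $t\ge(i+1)\tau$,
$$x_{i+1}(t)\ge\frac{\varepsilon(4a)^{-i}}{2a}-2a^{2n}\ge\varepsilon(4a)^{-i-1}.$$
At $T=n\tau$ we obtain $e_T(f,g)\ge4^{-n-1}-o(1)$, while $\|f-g\|_\Omega=O((\log T/T)^n)$. The best exponent for cooperative systems thus lies between $n$ and $4n+3$.

### 5.3. Cooperativity on Ω alone is not enough

On $\Omega=[0,1]^2$, consider
$$\dot x_1=a\beta(x_1),\qquad \dot x_2=(x_1-\tfrac12)x_2(1-x_2)+\mu(1-x_2),$$
with $\mu=0$ for $f$ and $\mu=\varepsilon:=e^{-0.01/a}$ for $g$. These fields are cooperative on $\Omega$ but not on any $\Omega_r$. Start in $[0,0.1]\times(0,\frac12]$, and let $T=3/(4a)$ and $\lambda=\log(x_2/(1-x_2))$.

Under $f$, we have $\dot\lambda=x_1-\frac12$. Hence $\lambda(T)\le-3/(160a)$ and $x_2(T)\to0$.

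Under $g$, the term in $\mu$ ensures that $x_2\ge\varepsilon$ by the time $x_1=0.6$. Afterwards $\dot\lambda\ge0.1$ for a time of at least $0.15/a$, so $x_2(T)\to1$.

The margin $r>0$ is therefore essential. In practice, this is a reason to impose monotonicity on a slightly larger box than the one in which the trajectories live, whenever the true system satisfies it there.

### 5.4. Gradient structure is not enough

Gradient systems have no chaotic attractors, so one might expect them to be equally predictable. Let $b:\mathbb R\to[-1,1]$ be smooth, with $b=1$ on $(-\infty,0]$ and $b=-1$ on $[0.01,\infty)$. On $[-1,1]^2$, the system
$$
\dot x_1=a\beta(x_1)-b'(x_1)\frac{1-\cos2\pi x_2}{4\pi^2},\qquad \dot x_2=-b(x_1)\frac{\sin2\pi x_2}{2\pi}+\mu\beta(x_2)
$$
is a gradient system. Let $\mu=0$ for $f$ and $\mu=\varepsilon:=e^{-0.1/a}$ for $g$. Start in $[-0.9,-0.89]\times[0,\frac14]$, and let $T=1.1/a$.

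Until $x_1$ reaches $0$, we have $\dot x_2\le-\frac2\pi x_2+\mu$. At that moment $\mu/2\le x_2\le e^{-0.5/a}+2\mu$, and the remaining time lies between $0.2/a$ and $0.21/a$. Since $\dot x_2\le x_2+\mu$, we get $x_2(T)\to0$ under $f$.

Under $g$, we have $\varepsilon/2\le x_2\le4e^{-0.08/a}$ for the next $0.02/a$ units of time. During this period $\dot x_1\ge a/2$, so $x_1$ passes $0.01$. From then on, $\dot x_2\ge\frac2\pi x_2$ whenever $x_2\le\frac14$. As $\frac2\pi\cdot0.18>0.1$, we get $x_2(T)\ge\frac14$. Once again, an exponentially small model error produces a forecast error of order one.

## 6. Discussion and future research directions

For a model error ε and a small fixed tolerance, the prediction horizon that can be guaranteed is of order $\varepsilon^{-1/3}$ for uniformly irreducible cooperative systems. It is $\varepsilon^{-\Theta(1/n)}$ for general cooperative systems, and of order $\log(1/\varepsilon)$ for every ambiguous sign pattern. These statements concern the worst vector field in each class, and we have not tried to optimize the constants. Several questions remain open.

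- We have not determined the best exponent for cooperative systems within the range $[n,4n+3]$. It may depend on the number of bounded derivatives.
- Our classification covers off-diagonal signs that hold throughout $\Omega_r$. The framework of [1] also allows signs on the diagonal and signs that vary between regions.
- Other side information may compensate for an ambiguous pattern. In view of [9], planar Hamiltonian systems such as the pendulum are the natural first case.
- Corollary 4.1 lets the learner choose where to sample. It would be useful to have a counterpart for data collected along trajectories with random initial conditions.
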